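\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Online Primal-Dual Algorithms for Resource Allocation\\ with Arbitrarily Dependent Prediction Errors and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the online stochastic resource allocation problem (RAP) when the prediction errors of different requests depend on one another in an arbitrary and unknown way. The $n$ requests arrive in random order, their coefficients are bounded, and the capacities are proportional to $n$. Each request comes with its coefficients in $N$ forecast scenarios that are exchangeable with the true scenario. Its true coefficients are revealed only after the decision.

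We give a polynomial-time primal-dual algorithm that never exceeds a capacity and competes with every fixed allocation scenario by scenario. For fixed numbers of resources and consumption schemes, the root mean square of its revenue shortfall is $O(\sqrt n+n/\sqrt N)$, which is optimal. For every fixed even $q$, the optimal $L^q$ shortfall is $\sqrt n+nN^{-1/q}$ up to a factor $O(\sqrt{\log N})$. Hence, with known revenues and $N=n$, the algorithm comes within $s$ of the optimum of the joint chance constrained problem with probability $\eta-O(n/s^2)$, for all confidence levels $\eta$ at once. That optimum, which uses no feedback, is NP-hard to approximate within an additive $n^{1-\epsilon}$. If only the chosen scheme is observed, we obtain shortfall $\tilde O(n^{2/3})$ from $n$ forecasts, and $O(\sqrt n)$ when the joint law is known.
\end{abstract}

\section{Introduction}
\subsection{Background}
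In the online RAP, $n$ requests arrive one at a time. Each is rejected or served by one of $k$ schemes, and the schemes draw on $m$ shared resources. Often the consumption of a scheme is only predicted when the decision is due. Chen et al.~\cite{chen22,chen23} model this with chance constraints, to which \cite{chen22} adds the conditional expectation constraints of Pr\'ekopa~\cite{prekopa}. Their motivation is order fulfillment, where the consumption is a transportation time. For Gaussian consumption they prove that an online primal-dual (OPD) algorithm has optimality gap and constraint violation $O(\sqrt n)$.

Their reformulation adds up the variances of the requests, so it treats the errors as independent. The total error is then of order $\sqrt n$, and the means decide the problem to first order. However, predictions made for one network tend to fail together. A storm or a congested hub delays many orders at once. The total error can then be of order $n$, and the individual means and variances no longer determine which allocations are safe.

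We ask whether a $\sqrt n$ guarantee survives with no assumption on the dependence. It does, provided the algorithm may use something that \cite{chen22} leaves aside: the true coefficients become known after the decision. No model of the dependence is needed. A sample of joint forecasts, such as independent runs of a simulator, is enough. The difficulty is that there are $(k+1)^n$ allocations to compete with, no parameter to estimate, and no tractable way to find the best allocation even offline.

\subsection{Related Works}
When consumption is known before the decision, primal-dual methods attain $O(\sqrt n)$ regret under random arrivals \cite{ad15,gm16,lsy20}. Recent work obtains comparable guarantees from very few samples of independent requests \cite{fsw26}. Consumption that is revealed after the decision is studied in \cite{jz20} and in bandits with knapsacks \cite{isss22,han22}. The near-optimality results there rely on outcomes that are independent across rounds, and the contextual ones also need a policy class or a regression model.

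Chance constrained programs with a general joint law are usually solved offline from sampled scenarios. The classical sample size grows with the number of variables \cite{cc06}, and the problem with finitely many scenarios is NP-hard \cite{lan10}.

Three recent papers allow general dependence online. Cetin, Chen and Goldberg~\cite{ccg25} study packing with a simulator of the future conditioned on the past, and measure performance in expectation. Zhang et al.~\cite{zcnr25} bound the Bayesian regret of contextual Thompson sampling, using a conditional generative model and a procedure that fits policies. Voitovych et al.~\cite{vsgr26} learn classes of finite VC dimension from an unconditional simulator and an optimization oracle. Our main algorithm needs no conditional simulation, no oracle and no restriction on the competing allocations.

Several of our tools are borrowed. The reduction to Lagrangian payoffs follows \cite{ad15,gm16,isss22}. Hiding the true scenario among the forecasts is the idea of conformal prediction \cite{vgs05}. Our decision rule is a form of regret matching \cite{hm00}, with weights formed as in defensive forecasting \cite{vts05}. The matrix potentials come from spectral sparsification \cite{bss12,dhs16} and matrix multiplicative weights \cite{ak16}. Theorem~\ref{thm:known} uses inverse gap weighting \cite{al99,fr20}, which was applied to knapsacks in \cite{han22}, and is close in spirit to the Bayesian analyses in \cite{rvr16,frss22}. The new step is to run regret matching \emph{across scenarios}, which makes the matrix of regrets small in operator norm.

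\subsection{Main Contributions}
All results assume bounded coefficients and random arrival order. The rates below treat $m$, $k$ and the capacity per request as constants.
\begin{enumerate}
\item[(1)] With $N$ forecasts, and feedback on all schemes after each decision, a polynomial-time algorithm has $L^2$ shortfall $O(\sqrt n+n/\sqrt N)$ against every fixed allocation and never exceeds a capacity. For even $q$, a variant has $L^q$ shortfall $O_q(\sqrt{\log N}(\sqrt n+nN^{-1/q}))$ (Theorem~\ref{thm:main}). These bounds yield guarantees for chance constraints and for conditional expectation constraints (Proposition~\ref{prop:cc}).
\item[(2)] The rates are optimal, up to the logarithmic factor when $q>2$, already for one resource and two schemes (Theorem~\ref{thm:lower}).
\item[(3)] Weaker feedback is also useful. With a delay of $D$ rounds, the term $\sqrt n$ becomes $\sqrt{n(D+1)}$. If only the chosen scheme is observed, the shortfall is $\tilde O(n^{2/3}+nN^{-1/3})$ (Theorem~\ref{thm:limited}), and it is $O(\sqrt n)$ when the law is known (Theorem~\ref{thm:known}).
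\item[(4)] The chance constrained optimum is NP-hard to approximate within $n^{1-\epsilon}$, even with a constant loss of confidence (Theorem~\ref{thm:hard}). Thus feedback lets an efficient online algorithm match a benchmark that is intractable offline.
\end{enumerate}
As in \cite{chen22}, the benchmark knows all requests and their law but receives no feedback. We make no claim against the best adaptive policy.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Model Description}\label{sec:model}
\subsection{Deterministic Problem}
The requests are labelled $v=1,\dots,n$. Scheme $l\in\{1,\dots,k\}$ for request $v$ earns $c_{vl}$ and consumes $\bm a_{vl}\in\mathbb R^m$. Rejection is scheme $0$, with $c_{v0}=0$ and $\bm a_{v0}=\bm 0$. Put $\kappa=k+1$. A \emph{scenario} is an array $W=(c_{vl},\bm a_{vl})_{v,l}$. An \emph{allocation} is a vector $\bm x\in\{0,\dots,k\}^n$, with revenue and load
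\[
F(\bm x)=\sum_v c_{vx_v},\qquad \bm S(\bm x)=\sum_v\bm a_{vx_v}.
\]
Every resource has capacity $b=nd$, where $0<d\le1$. Unequal capacities can be scaled down to the smallest one. The deterministic RAP maximizes $F(\bm x)$ subject to $\bm S(\bm x)\le b\bm1$.

\subsection{Stochastic Programming Problem}
Now let $W$ be random. When the revenues are deterministic, the joint chance constrained problem is
\begin{equation}\label{eq:ccp}
\OPT_\eta=\max\{F(\bm x):\ \Prob(\bm S(\bm x)\le b\bm1)\ge\eta\}.
\end{equation}
The problem of \cite{chen22} imposes instead, for each resource $j$,
\begin{equation}\label{eq:ce}
\Prob(S_j(\bm x)\le b)\ge\eta_j,\qquad \E[S_j(\bm x)-b\mid S_j(\bm x)>b]\le\gamma_j .
\end{equation}
The second condition is void if overflow has probability zero. Denote the optimum under \eqref{eq:ce} by $\OPT_{\bm\eta,\bm\gamma}$.

\begin{assumption}\label{as}
\begin{enumerate}
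\item[(a)] The coefficients satisfy $c_{vl}\in[0,1]$ and $\bm a_{vl}\in[-1,1]^m$. Their joint law is arbitrary. The numbers $n$ and $d$ are known.
\item[(b)] The requests arrive in a uniformly random order $\sigma_1,\dots,\sigma_n$, independent of all scenarios.
\item[(c)] There are $N\ge1$ forecast scenarios which, together with $W$, form an exchangeable sequence. For example, they may be independent copies of $W$.
\end{enumerate}
\end{assumption}

In round $t$ the algorithm sees the coefficients of request $\sigma_t$ in the $N$ forecasts and chooses a scheme $l_t$. It then receives feedback. \emph{Full feedback} reveals the true coefficients of all schemes for this request. \emph{Bandit feedback} reveals only those of scheme $l_t$. We abbreviate $c_{\sigma_tl},\bm a_{\sigma_tl},x_{\sigma_t}$ to $c_{tl},\bm a_{tl},x_t$, and write $R$ for the algorithm's revenue.

The i.i.d.\ arrivals of \cite{chen22} satisfy (b) after conditioning on the unordered requests. Gaussian consumption with bounded means and variances, and any covariances, can be clipped at a level $\Lambda=O(\sqrt{\log(2nkm)})$ and rescaled. This replaces $d$ by $d/\Lambda$, and the clipping alters the true scenario only with polynomially small probability.

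\subsection{Scenario-wise Optimality Gap}
We credit an allocation with its whole revenue when it fits, and with a proportional share otherwise:
\[
\alpha(\bm x)=\frac{b}{\max\{b,\max_jS_j(\bm x)\}},\qquad V(\bm x)=\alpha(\bm x)F(\bm x),\qquad \Delta(\bm x)=(V(\bm x)-R)^+ .
\]
We call $\Delta(\bm x)$ the \emph{shortfall} and bound $\|\Delta(\bm x)\|_q=(\E\Delta(\bm x)^q)^{1/q}$. The allocation $\bm x$ may depend on the law of $W$, but not on its realization or on the order. Because of the positive part, a gain in one scenario cannot offset a loss in another. This is what a comparison with chance constraints needs.

\begin{prop}\label{prop:cc}
Suppose the revenues are deterministic, $q\ge1$, and $\|\Delta(\bm x)\|_q\le\Gamma$ for every $\bm x$. Then for all $s>0$ and all $\eta,\bm\eta,\bm\gamma$,
\[
\Prob(R\ge\OPT_\eta-s)\ge\eta-(\Gamma/s)^q,\qquad
\E R\ge\OPT_{\bm\eta,\bm\gamma}-\Gamma-\frac1d\sum_j(1-\eta_j)\gamma_j .
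\]
\end{prop}
\begin{proof}See Appendix~\ref{app:cc}.\end{proof}

An optimal solution of \eqref{eq:ccp} promises to fit and earn $\OPT_\eta$ with probability $\eta$. Our algorithms always fit, and they earn nearly as much with nearly the same probability.

\section{Solution Algorithms}\label{sec:alg}
Throughout, $C$ denotes an absolute constant and $C_q$ a constant depending only on $q$. For symmetric matrices, $\langle A,B\rangle=\tr AB$, $\|A\|$ is the operator norm, and $A\circ B$ is the entrywise product.

\subsection{Dual Prices}
All our algorithms share the following dual step. Let $\bm S_t$ be the algorithm's load after $t$ rounds, with $\bm S_0=\bm0$. Round $t$ is \emph{active} if $\bm S_s\le(b-1)\bm1$ for all $s<t$. In an inactive round the request is rejected, so no capacity is ever exceeded. With $\theta=\sqrt{\ln(m+1)/n}$, set
\begin{equation}\label{eq:price}
p_{tj}=\frac{e^{\theta(S_{t-1,j}-(t-1)d)}}{1+\sum_{j'}e^{\theta(S_{t-1,j'}-(t-1)d)}},\qquad
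u_{tl}=\begin{cases}\frac12(d\,c_{tl}-\bm p_t^\top\bm a_{tl})&\text{if $t$ is active},\\0&\text{otherwise}.\end{cases}
\end{equation}
The payoffs $u_{tl}$ lie in $[-1,1]$. Define $\Reg(\bm x)=\sum_t(u_{tx_t}-u_{tl_t})$.

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{as}(a,b), any online rule that rejects in inactive rounds satisfies, for every $\bm x$ and $q\ge2$,
\[
d\,\|\Delta(\bm x)\|_q\le2\|\Reg(\bm x)^+\|_q+2\|\Reg(\bm 0)^+\|_q+C\sqrt{n(q+\ln(m+1))}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

\subsection{OPD Algorithm with Forecast Scenarios}
It remains to keep $\Reg(\bm x)^+$ small for every sequence of schemes $\bm x$. This cannot be done in one arbitrary scenario. We show that it can be done on average over any $M=N+1$ scenarios.

Algorithm~\ref{alg} puts the true scenario at a random position among the forecasts and runs the RAP in all of them. Scenario $i$ has its own load, prices and payoff vector $\bm u^i_t\in\mathbb R^\kappa$, given by \eqref{eq:price}. Within a round the scenarios decide in turn. Each one consults the \emph{residuals} $\bm r^{i'}_t\in\mathbb R^\kappa$ of its predecessors, weighted by a positive semidefinite matrix $Q_t$.

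\begin{algorithm}[ht]
\caption{OPD Algorithm with Forecast Scenarios}\label{alg}
\KwIn{$n$, $d$, and a rule for $Q_t$}
Draw $J$ uniformly from $\{1,\dots,M\}$. Number the scenarios so that $W$ is the $J$-th and the forecasts keep their order\;
\For{$t=1,\dots,n$}{
Compute $Q_t$ from the residuals of the earlier rounds\;
\For{$i=1,\dots,M$}{
Set $\bm w=\sum_{i'<i}(Q_t)_{ii'}\,\bm r^{i'}_t$\;
Set $\bm\pi^i_t=\bm w^+/\|\bm w^+\|_1$, or the point mass at $0$ if $\bm w^+=\bm0$\;
Draw $l^i_t$ from $\bm\pi^i_t$, and replace it by $0$ if scenario $i$ is inactive\;
If $i=J$, execute $l_t=l^J_t$ and receive the feedback\;
Compute $\bm u^i_t$, update the load of scenario $i$, and put $g^i_{tl}=u^i_{tl}-(\bm\pi^i_t)^\top\bm u^i_t$\;
Set $r^i_{tl}=g^i_{tl}$ if $w_l>0$, and $r^i_{tl}=(g^i_{tl})^+$ otherwise\;
}}
\end{algorithm}

The real decision uses only the forecasts and the earlier feedback, so the algorithm is online. Define
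\[
(Z_t)_{ii'}=\frac{(\bm r^i_t)^\top\bm r^{i'}_t}{4\kappa},\qquad A_t=\sum_{s\le t}Z_s,\qquad Y^i(\bm x)=\sum_{t}r^i_{tx_t}.
\]

\begin{lemma}\label{lem:match}
For any payoff vectors, $r^i_{tl}\ge g^i_{tl}$, $(Z_t)_{ii}\le\|\bm u^i_t\|_\infty^2$, and
\[
\langle Q_t,Z_t\rangle\le\sum_i(Q_t)_{ii}(Z_t)_{ii}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Thus the residuals bound the regrets from above, yet to $Q_t$ they look no more correlated than independent noise. We choose $Q_t$ to emphasize the directions in which $A_{t-1}$ is large. For $q=2$, take
\begin{equation}\label{eq:Q2}
G_t=\big(2(M+t)I-A_{t-1}\big)^{-1},\qquad Q_t=G_t+\frac{G_t^2}{2\tr G_t^2}.
\end{equation}
For $q=2\nu\ge4$, define matrices $K_{h,t}$ and numbers $\omega_h$ by $K_{0,t}=\bm1\bm1^\top$, $\omega_1=M$ and, for $1\le h\le\nu$,
\[
K_{h,0}=0,\qquad K_{h,t}=K_{h,t-1}+K_{h-1,t-1}\circ Z_t,\qquad \omega_{h+1}=\omega_h\ln M+2\nu n^h.
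\]
Then take
\begin{equation}\label{eq:Qq}
P_{h,t}=\frac{\exp(K_{h,t-1}/\omega_h)}{\tr\exp(K_{h,t-1}/\omega_h)},\qquad Q_t=\sum_{h=1}^\nu n^{1-h}\,P_{h,t}\circ K_{h-1,t-1}.
\end{equation}

\begin{lemma}\label{lem:spec}
The following hold on every run with payoffs in $[-1,1]$, for all $\bm x$ simultaneously.
\begin{enumerate}
\item[(a)] Rule \eqref{eq:Q2} is well defined, and $\frac1M\sum_iY^i(\bm x)^2\le8\kappa(n+n^2/M)$.
\item[(b)] Under rule \eqref{eq:Qq}, $\big(\frac1M\sum_i|Y^i(\bm x)|^q\big)^{1/q}\le C_q\sqrt{\kappa\ln M}\,(\sqrt n+nM^{-1/q})$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Exchangeability turns these averages into expectations for the true scenario, which gives our main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as} and full feedback, Algorithm~\ref{alg} never exceeds a capacity. With rule \eqref{eq:Q2}, every allocation $\bm x$ satisfies
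\[
\|\Delta(\bm x)\|_2\le\frac Cd\Big(\sqrt{n(k+\ln(m+1))}+n\sqrt{k/N}\Big).
\]
With rule \eqref{eq:Qq} for an even $q\ge4$, every allocation $\bm x$ satisfies
\[
\|\Delta(\bm x)\|_q\le\frac{C_q}d\Big(\sqrt{n\ln(m+1)}+\sqrt{k\ln(N+1)}\,\big(\sqrt n+nN^{-1/q}\big)\Big).
\]
A round takes $O(q)$ inversions or exponentials of $M\times M$ matrices and $O((q+k)M^2+kmM)$ further operations.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For fixed $m,k,d$ and deterministic revenues, Proposition~\ref{prop:cc} has three consequences.
\begin{itemize}
\item With $N=n$, we have $\Prob(R\ge\OPT_\eta-s)\ge\eta-O(n/s^2)$ for every $\eta$. With a larger $q$ and $N=n^{q/2}$, a gap of $n^{1/2+\epsilon}$ is achieved with a loss of confidence below any prescribed power of $1/n$.
\item A gap of $\epsilon n$ with a loss of confidence $\beta$ needs only $N=O(1/(\beta\epsilon^2))$ forecasts, once $n$ is at least of that order.
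\item If $\gamma_j=O(\sqrt n)$, the scale used in \cite{chen22}, then $N=n$ gives $\E R\ge\OPT_{\bm\eta,\bm\gamma}-O(\sqrt n)$ with no violation, whatever the dependence.
\end{itemize}

\subsection{Modified OPD Algorithms for Limited Feedback}
A transportation time is known only on delivery, and often only for the channel that was used. We treat these two restrictions separately.

\emph{Delay.} Suppose that the full feedback of round $t$ is available from round $t+D+1$ on, where $0\le D<n$. Run one copy of Algorithm~\ref{alg} with rule \eqref{eq:Q2} on each residue class of rounds modulo $D+1$. A copy with $n'$ rounds gets capacity $n'd$.

\emph{Bandit feedback.} Let $\delta=(\ln M)/n+1/M$ and $\varepsilon=\kappa\delta^{1/3}$. If $\varepsilon\ge1$, reject everything. Otherwise each scenario \emph{explores} in each round independently with probability $\varepsilon$, by drawing $l^i_t$ uniformly instead of from $\bm\pi^i_t$. The residuals are computed from the estimate
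\[
\hat u^i_{tl}=\frac\kappa\varepsilon\,u^i_{tl}\,\mathbb 1\{i\text{ explores and }l^i_t=l\}
\]
in place of $u^i_{tl}$. The weights are $Q_t=\exp(A_{t-1}/\omega)/\tr\exp(A_{t-1}/\omega)$, with $\omega=\kappa^2M/\varepsilon$.

\begin{thm}\label{thm:limited}
Under Assumption~\ref{as}, these polynomial-time algorithms never exceed a capacity. For every $\bm x$, they satisfy respectively
\begin{align*}
\text{(a)}\quad\|\Delta(\bm x)\|_2&\le\frac Cd\Big(\sqrt{n(D+1)(k+\ln(m+1))}+n\sqrt{k/N}\Big),\\
\text{(b)}\quad\|\Delta(\bm x)\|_2&\le\frac Cd\Big(\sqrt{n\ln(m+1)}+kn^{2/3}\ln^{1/3}(N+1)+knN^{-1/3}\Big).
\end{align*}
\end{thm}
\begin{proof}See Appendix~\ref{app:limited}.\end{proof}

If the law of $W$ is known, bandit feedback suffices for the rate $\sqrt n$, and no forecasts are needed. Fix $q\ge2$. If $n<\kappa q$, reject everything. Otherwise put $\lambda=\sqrt{\kappa n/q}$. In round $t$, let $f_{tl}$ be the conditional mean of $u_{tl}$ given the labels $\sigma_1,\dots,\sigma_t$ and the earlier decisions and feedback. Let $l^*$ maximize $f_{tl}$, and put $\bar g_{tl}=f_{tl^*}-f_{tl}$. In an active round, choose each $l\ne l^*$ with probability $\pi_{tl}=1/(\kappa+\lambda\bar g_{tl})$, and choose $l^*$ with the remaining probability.

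\begin{thm}\label{thm:known}
Under Assumption~\ref{as}(a,b), with a known law and bandit feedback, this rule never exceeds a capacity, and every $\bm x$ satisfies
\[
\|\Delta(\bm x)\|_q\le\frac Cd\sqrt{n(kq+\ln(m+1))}.
\]
It runs in polynomial time whenever the conditional means can be computed in polynomial time, in particular when the law is an explicit list of scenarios.
\end{thm}
\begin{proof}See Appendix~\ref{app:known}.\end{proof}

Here the constant does not depend on $q$. Taking $q=2+\ln(1/\beta)$ in Proposition~\ref{prop:cc} gives a loss of confidence at most $\beta$, with a gap of order $\sqrt{n\ln(e/\beta)}$ for fixed $m,k,d$.

\section{Lower Bounds}\label{sec:lower}
Both results use one resource and two schemes, each with revenue $1$.

\begin{thm}\label{thm:lower}
Let $d=1/4$ and $n,N,q\ge1$. Take any algorithm that uses $N$ forecasts and full feedback and never exceeds the capacity. There are a law of $W$, with independent copies as forecasts, and an allocation $\bm x$ such that
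\[
\|\Delta(\bm x)\|_q\ge\max\Big\{\frac{\sqrt n}{96},\ \frac n4(2N)^{-1/q}\Big\}.
\]
The first of the two bounds holds even if the algorithm knows the law.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The same construction shows that $\bm x$ cannot be allowed to depend freely on $W$. The shortfall against $\max_{\bm x}V(\bm x)$ can be $n/2$ in expectation.

\begin{thm}\label{thm:hard}
There are constants $1/2<\eta'<\eta<1$ with the following property. For every fixed $\epsilon\in(0,1)$, given an explicit list of scenarios with $d=1/2$, it is NP-hard to distinguish $\OPT_\eta=n$ from $\OPT_{\eta'}\le n-n^{1-\epsilon}$.
\end{thm}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

For $\epsilon<1/2$ and large $n$, Theorems~\ref{thm:main} and~\ref{thm:known} each give a polynomial-time algorithm that fits and earns more than $\OPT_\eta-n^{1-\epsilon}$ with probability at least $\eta'$ on these instances. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method always finds a fixed allocation that does the same.

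\section{Conclusion}\label{sec:conc}
For bounded requests in random order with linear capacities, full feedback and $n$ forecast scenarios restore the $\sqrt n$ rate under arbitrary dependence. We determined the optimal trade-off between shortfall and the number of forecasts, up to constants in $L^2$ and up to a logarithmic factor for higher even moments. We do not know whether either bound in Theorem~\ref{thm:limited} is optimal. In particular, it remains open whether a polynomial-time algorithm can attain $\sqrt n$ from forecasts and bandit feedback alone.

\begin{thebibliography}{99}\small
\bibitem{al99} N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem{ad15} S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. \emph{SODA}, 2015.
\bibitem{ak16} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{J. ACM}, 2016.
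\bibitem{bss12} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{cc06} G. Calafiore and M. Campi. The scenario approach to robust control design. \emph{IEEE Trans. Automat. Control}, 2006.
\bibitem{cbl06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{ccg25} S. Cetin, Y. Chen and D. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
\bibitem{chen22} Y. Chen, Z. Deng, Z. Chen, Y. Zhou, Y. Chen and H. Hu. Online primal-dual algorithms for stochastic resource allocation problems. arXiv:2203.16818.
\bibitem{chen23} Y. Chen, Z. Deng, Y. Zhou, Z. Chen, Y. Chen and H. Hu. An online algorithm for chance constrained resource allocation. arXiv:2303.03254.
\bibitem{dhs16} M. de Carli Silva, N. Harvey and C. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 2016.
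\bibitem{fsw26} M. Faw, S. Singla and Y. Wang. Online allocation using few samples. arXiv:2609.17343.
\bibitem{fr20} D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{frss22} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{gm16} A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. \emph{Math. Oper. Res.}, 2016.
\bibitem{han22} Y. Han, J. Zeng, Y. Wang, Y. Xiang and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. arXiv:2210.11834.
\bibitem{hm00} S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 2000.
\bibitem{hastad} J. H\aa stad. Some optimal inapproximability results. \emph{J. ACM}, 2001.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
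\bibitem{isss22} N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 2022.
\bibitem{jz20} J. Jiang and J. Zhang. Online resource allocation with stochastic resource consumption. arXiv:2012.07933.
\bibitem{lsy20} X. Li, C. Sun and Y. Ye. Simple and fast algorithm for binary integer and online linear programming. \emph{NeurIPS}, 2020.
\bibitem{lan10} J. Luedtke, S. Ahmed and G. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. \emph{Math. Program.}, 2010.
\bibitem{prekopa} A. Pr\'ekopa. Contributions to the theory of stochastic programming. \emph{Math. Program.}, 1973.
\bibitem{rvr16} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{vsgr26} S. Voitovych, A. Shetty, N. Golowich and A. Rakhlin. Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576.
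\bibitem{vgs05} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{vts05} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem{zcnr25} K. Zhang, T. Cai, H. Namkoong and D. Russo. Contextual Thompson sampling via generation of missing data. \emph{NeurIPS}, 2025.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:cc}}\label{app:cc}
Let $\bm x$ attain $\OPT_\eta$. With probability at least $\eta$ it fits, and then $V(\bm x)=\OPT_\eta$. Markov's inequality gives $\Prob(\Delta(\bm x)>s)\le(\Gamma/s)^q$, which proves the first claim.

Now let $\bm x$ attain $\OPT_{\bm\eta,\bm\gamma}$. We have
\[
F(\bm x)-V(\bm x)\le n(1-\alpha(\bm x))\le\frac1d\sum_j(S_j(\bm x)-b)^+ .
\]
By \eqref{eq:ce}, $\E(S_j(\bm x)-b)^+\le(1-\eta_j)\gamma_j$. Since $\E R\ge\E V(\bm x)-\Gamma$, the second claim follows.\qed

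\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
The active rounds are $1,\dots,\tau$ for some $\tau\ge0$. We write $\alpha,F,\bm S,V$ for the values at $\bm x$.

\emph{Prices.} The prices are exponential weights for $m+1$ experts. Expert $j$ gains $a_{tl_tj}-d\in[-2,1]$, and one extra expert gains $0$. For gains in an interval of length $3$, exponential weights fall behind the best expert by at most $\ln(m+1)/\theta+9\theta n/8$ \cite[Theorem 2.2]{cbl06}. This is at most $3\sqrt{n\ln(m+1)}$. If $\tau<n$, some $j$ has $S_{\tau j}-\tau d>(n-\tau)d-1$. If $\tau=n$, we use the extra expert. In both cases,
\begin{equation}\label{eq:hedge}
\sum_{t\le\tau}\bm p_t^\top(\bm a_{tl_t}-d\bm1)\ge(n-\tau)d-1-3\sqrt{n\ln(m+1)}.
\end{equation}

\emph{Payoffs.} Put
\[
H=\sum_{t\le\tau}\Big(\frac{dF-\bm p_t^\top\bm S}{n}-2u_{tx_t}\Big).
\]
Since $u_{t0}=0$,
\[
\sum_tu_{tl_t}=\alpha\sum_tu_{tx_t}-\alpha\Reg(\bm x)-(1-\alpha)\Reg(\bm0).
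\]
Using $\alpha\bm S/n\le d\bm1$, we obtain
\[
2\sum_tu_{tl_t}\ge\frac{\tau dV}n-d\sum_{t\le\tau}\bm p_t^\top\bm1-|H|-2\Reg(\bm x)^+-2\Reg(\bm0)^+ .
\]
Moreover $dR=2\sum_tu_{tl_t}+\sum_{t\le\tau}\bm p_t^\top\bm a_{tl_t}$. Adding \eqref{eq:hedge} and using $V\le n$ gives
\[
d\,\Delta(\bm x)\le2\Reg(\bm x)^++2\Reg(\bm0)^++|H|+1+3\sqrt{n\ln(m+1)}.
\]

\emph{Random order.} Condition on all scenarios. Let $\bm z_t=(c_{tx_t},\bm a_{tx_t})$, and let $\bm\mu_t$ be the average of $\bm z_t,\dots,\bm z_n$. Put $\bm\phi_t=\mathbb 1\{t\le\tau\}(d,-\bm p_t)$, so $\|\bm\phi_t\|_1\le2$. Then
\[
H=\sum_t\bm\phi_t^\top(\bm\mu_t-\bm z_t)+\sum_t\bm\phi_t^\top(\bm\mu_1-\bm\mu_t).
\]
Given the first $t-1$ rounds, $\bm\phi_t$ and $\bm\mu_t$ are fixed, and $\bm z_t$ has mean $\bm\mu_t$. The first sum is therefore a martingale with increments at most $4$. By Azuma's inequality its $L^q$ norm is at most $C\sqrt{qn}$.

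Each coordinate of $\bm\mu_t$ averages $n-t+1$ samples drawn without replacement from numbers in $[-1,1]$. It deviates from its mean by more than $y$ with probability at most $2e^{-(n-t+1)y^2/2}$ \cite{hoeffding}. By a union bound, $\|\bm\mu_t-\bm\mu_1\|_\infty$ has $L^q$ norm at most
\begin{equation}\label{eq:sample}
C\sqrt{\frac{q+\ln(m+1)}{n-t+1}}.
\end{equation}
Summing over $t$ gives $\|H\|_q\le C\sqrt{n(q+\ln(m+1))}$.\qed

\section{Proofs of Lemmas~\ref{lem:match} and~\ref{lem:spec} and Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:match}]
By definition $r^i_{tl}\ge g^i_{tl}$ and $|r^i_{tl}|\le2\|\bm u^i_t\|_\infty$. This gives the first two claims. For the vector $\bm w$ used by scenario $i$,
\[
\bm w^\top\bm r^i_t=\|\bm w^+\|_1\,(\bm\pi^i_t)^\top\bm g^i_t+\sum_{l:\,w_l\le0}w_l\,(g^i_{tl})^+\le0,
\]
because $(\bm\pi^i_t)^\top\bm g^i_t=0$. Hence $\sum_{i'<i}(Q_t)_{ii'}(Z_t)_{ii'}\le0$ for each $i$. The off-diagonal terms of $\langle Q_t,Z_t\rangle$ thus have a nonpositive sum.
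\end{proof}

We use one elementary fact. For any vectors $\bm\zeta_1,\dots,\bm\zeta_L$,
\begin{equation}\label{eq:cs}
\Big\|\sum_s\bm\zeta_s\Big\|_2^2\le L\,\Big\|\sum_s\bm\zeta_s\bm\zeta_s^\top\Big\|.
\end{equation}
To see this, pair the sum with a unit vector and apply Cauchy--Schwarz. Now put $\bm y_t=(r^i_{tx_t}/\sqrt{4\kappa})_{i\le M}$. The matrix $Z_t$ is a sum of $\kappa$ rank-one matrices, one for each scheme, so $\bm y_t\bm y_t^\top\preceq Z_t$. By \eqref{eq:cs},
\begin{equation}\label{eq:Y}
\sum_iY^i(\bm x)^2\le4\kappa n\|A_n\|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:spec}(a)]
This is the barrier argument of \cite{bss12,dhs16}. We show by induction that
\[
A_t\prec2(M+t)I\qquad\text{and}\qquad\Phi_t:=\tr\big(2(M+t)I-A_t\big)^{-1}\le\tfrac12 .
\]
Both hold for $t=0$. Assume them for $t-1$, and write $G=G_t$ and $Z=Z_t$. Since $1/y+2/y^2\le1/(y-2)$ for $y>2$, we have $\tr G+2\tr G^2\le\Phi_{t-1}$. Therefore $\tr Q_t=\tr G+\frac12<1$, and Lemma~\ref{lem:match} gives $\langle Q_t,Z\rangle<1$. With $\rho=\langle G,Z\rangle$, this implies
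\[
\rho<1,\qquad\langle G^2,Z\rangle\le2(1-\rho)\tr G^2 .
\]
The matrix $X=G^{1/2}ZG^{1/2}$ is positive semidefinite with trace $\rho$. Hence
\[
2(M+t)I-A_t=G^{-1/2}(I-X)G^{-1/2}\succ0,\qquad(I-X)^{-1}\preceq I+\frac X{1-\rho}.
\]
It follows that
\[
\Phi_t\le\tr G+\frac{\langle G^2,Z\rangle}{1-\rho}\le\tr G+2\tr G^2\le\Phi_{t-1}.
\]
This completes the induction. Substitute $\|A_n\|\le2(M+n)$ into \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}(b)]
The matrix $K_{h,t}$ is the sum, over all $h$-element sets $T\subseteq\{1,\dots,t\}$, of the entrywise product of the $Z_s$ with $s\in T$. By the Schur product theorem it is positive semidefinite, and its diagonal entries are at most $n^h$. So $Q_t\succeq0$ and $\tr Q_t\le\nu$.

Let $D_{h,t}=K_{h-1,t-1}\circ Z_t\succeq0$. Lemma~\ref{lem:match} gives $\sum_hn^{1-h}\langle P_{h,t},D_{h,t}\rangle\le\nu$. Every term is nonnegative, so
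\[
\langle P_{h,t},D_{h,t}\rangle\le\nu n^{h-1}.
\]

We prove by induction on $h$ that $\|K_{h-1,t}\|\le\omega_h$ for all $t$. This is clear for $h=1$. If it holds for $h$, then $D_{h,t}\preceq\omega_hI\circ Z_t\preceq\omega_hI$. Apply the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ and the bound $e^y\le1+2y$ on $[0,1]$:
\[
\tr e^{K_{h,t}/\omega_h}\le\big(1+2\nu n^{h-1}/\omega_h\big)\tr e^{K_{h,t-1}/\omega_h}.
\]
The trace starts at $M$. Thus $\|K_{h,t}\|\le\omega_h\ln M+2\nu n^h=\omega_{h+1}$, as required. Solving the recursion gives
\[
\|K_{\nu,n}\|\le C_q(\ln M)^\nu(M+n^\nu).
\]

For a $\nu$-element set $T$, let $\bm\zeta_T$ be the entrywise product of the $\bm y_t$ with $t\in T$. The Schur product theorem gives $\sum_T\bm\zeta_T\bm\zeta_T^\top\preceq K_{\nu,n}$. The $i$-th entry $e_i$ of $\sum_T\bm\zeta_T$ is the elementary symmetric polynomial of degree $\nu$ in $y^i_1,\dots,y^i_n$. By \eqref{eq:cs},
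\begin{equation}\label{eq:esym}
\sum_ie_i^2\le C_q(\ln M)^\nu n^\nu(M+n^\nu).
\end{equation}

It remains to compare $e_i$ with $s_i=\sum_ty^i_t$. By Newton's identities, $\nu!\,e_i$ is a signed sum over the permutations of $\nu$ points. Each cycle of length $h$ contributes the factor $\sum_t(y^i_t)^h$. For $h\ge2$ this factor has absolute value at most $n\le n^{h/2}$, since $|y^i_t|\le1$. The identity permutation contributes $s_i^\nu$. If $s_i^2\ge2\nu!\,n$, every other permutation contributes at most $|s_i|^\nu n/s_i^2\le|s_i|^\nu/(2\nu!)$ in absolute value, and so $|s_i|^\nu\le2\nu!\,|e_i|$. In all cases,
\[
s_i^{2\nu}\le(2\nu!\,n)^\nu+(2\nu!)^2e_i^2 .
\]
Average over $i$, apply \eqref{eq:esym}, and recall that $Y^i(\bm x)=\sqrt{4\kappa}\,s_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By exchangeability, the numbered list of scenarios has the same law for every value of $J$. The residuals are a function of this list, the order and the random draws, and that function does not involve $J$. Hence $J$ is independent of $(Y^1(\bm x),\dots,Y^M(\bm x))$, and
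\begin{equation}\label{eq:exch}
\E|Y^J(\bm x)|^q=\E\Big[\frac1M\sum_i|Y^i(\bm x)|^q\Big].
\end{equation}
By Lemma~\ref{lem:match},
\[
\Reg(\bm x)\le Y^J(\bm x)+\sum_t\big((\bm\pi^J_t)^\top\bm u^J_t-u^J_{tl_t}\big).
\]
Given the scenarios, the order and $J$, the last sum is a martingale with increments at most $2$. Its $L^q$ norm is at most $C\sqrt{qn}$. Apply \eqref{eq:exch} and Lemma~\ref{lem:spec} to $\bm x$ and to $\bm0$, and then apply Lemma~\ref{lem:dual}. The operation count follows from Algorithm~\ref{alg} and rules \eqref{eq:Q2} and \eqref{eq:Qq}.
\end{proof}

\section{Proof of Theorem~\ref{thm:limited}}\label{app:limited}
(a) Each copy receives its feedback before its next round. Let $T$ be the set of $n'$ requests handled by one copy, and let $F_T,\bm S_T,V_T$ refer to $\bm x$ restricted to $T$, with capacity $n'd$. Given $T$, Theorem~\ref{thm:main} applies to this copy. Put
\[
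\xi=\big\|(F_T,\bm S_T)-\tfrac{n'}n(F,\bm S)\big\|_\infty .
\]
As in \eqref{eq:sample}, $\xi$ has $L^2$ norm at most $C\sqrt{n'\ln(m+1)}$. Since $\alpha\bm S_T\le(n'd+\xi)\bm1$,
\[
V_T\ge\frac{\alpha F_T}{1+\xi/(n'd)}\ge\alpha F_T-\frac\xi d\ge\frac{n'}nV-\frac{2\xi}d .
\]
Sum over the copies, using Minkowski's inequality and $\sum\sqrt{n'}\le\sqrt{n(D+1)}$.

(b) If $\varepsilon\ge1$, the bound follows from $\Delta(\bm x)\le n$. Otherwise note that $\varepsilon M\ge1$. Let $B_i$ indicate that scenario $i$ explores in round $t$. Lemma~\ref{lem:match}, applied to the estimates, gives
\[
\frac{\tr Z_t}\omega\le\frac{\sum_iB_i}{\varepsilon M},\qquad\frac{\langle Q_t,Z_t\rangle}\omega\le\frac{\sum_i(Q_t)_{ii}B_i}{\varepsilon M}.
\]
For $X\succeq0$ we have $e^X\preceq I+e^{\tr X}X$. By Golden--Thompson,
\[
\tr e^{A_t/\omega}\le\big(1+e^{\tr Z_t/\omega}\langle Q_t,Z_t\rangle/\omega\big)\tr e^{A_{t-1}/\omega}.
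\]
The $B_i$ are independent of one another and of the past, so
\[
\E\big[B_i\,e^{\sum_{i'}B_{i'}/(\varepsilon M)}\big]\le\varepsilon e\,(1+2/M)^M\le\varepsilon e^3 .
\]
Hence $\E\tr e^{A_n/\omega}\le M(1+e^3/M)^n$. Jensen's inequality gives $\E\|A_n\|\le\omega(\ln M+e^3n/M)$. All scenarios are still treated by a rule that does not involve $J$. So \eqref{eq:Y} and \eqref{eq:exch} yield
\[
\E\,Y^J(\bm x)^2\le C\kappa^3n^2\delta/\varepsilon .
\]

In the true scenario, put $g_t=u_{tx_t}-\bm\pi_t^\top\bm u_t$, and define $\hat g_t$ likewise from $\hat{\bm u}_t$. Then
\[
\Reg(\bm x)\le Y^J(\bm x)+\sum_t(g_t-\hat g_t)+\sum_t(\bm\pi_t^\top\bm u_t-u_{tl_t}).
\]
Condition on the scenarios, the order, $J$, and all draws made before those of scenario $J$ in round $t$. Then $\hat g_t$ has mean $g_t$ and second moment at most $4\kappa^2/\varepsilon$. The $t$-th term of the last sum has mean at most $2\varepsilon$ and absolute value at most $2$. Therefore
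\[
\|\Reg(\bm x)^+\|_2\le C\big(\kappa^{3/2}n\sqrt{\delta/\varepsilon}+\kappa\sqrt{n/\varepsilon}+\varepsilon n\big)\le C\kappa n\delta^{1/3}.
\]
Lemma~\ref{lem:dual} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}
If $n<\kappa q$, the bound follows from $\Delta(\bm x)\le n$. Otherwise $\lambda\ge\kappa$. Condition on the whole order, which does not change the conditional means. In inactive rounds all payoffs vanish, so we may suppose that the same sampling rule is used there. Since $\pi_{tl^*}\ge1/\kappa$ and $\bar g_{tl}\le2$,
\[
1/\pi_{tl}\le\kappa+\lambda\bar g_{tl}\le3\lambda,\qquad\sum_l\pi_{tl}\bar g_{tl}\le\kappa/\lambda .
\]
Put $e_t=u_{tx_t}-f_{tx_t}$ and $\hat e_t=e_t\mathbb 1\{l_t=x_t\}/\pi_{tx_t}$. We use two different filtrations.
\begin{itemize}
\item The variable $\hat e_t$ is determined by the feedback and has mean zero given the algorithm's history. So the $\hat e_t$ are martingale differences for that history.
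\item The variables $e_t-\hat e_t$ are martingale differences for the history enlarged by $W$.
\end{itemize}
Either kind of difference $X_t$ has absolute value at most $2/\pi_{tx_t}\le6\lambda$ and conditional second moment at most $4/\pi_{tx_t}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E\exp\Big(\frac1{8\lambda}\sum_tX_t-\frac1{16\lambda^2}\sum_t\frac1{\pi_{tx_t}}\Big)\le1 .
\]
Apply Markov's inequality to both kinds and add. For $y>0$, with probability at least $1-2e^{-y}$,
\[
\sum_te_t\le\frac1\lambda\sum_t\frac1{\pi_{tx_t}}+16\lambda y\le\frac{\kappa n}\lambda+\sum_t\bar g_{tx_t}+16\lambda y .
\]
On the other hand,
\[
\Reg(\bm x)=\sum_te_t-\sum_t\bar g_{tx_t}+\sum_t\big(\max_lf_{tl}-u_{tl_t}\big).
\]
The terms of the last sum are bounded by $2$ and have conditional means at most $\kappa/\lambda$. By Azuma's inequality, with probability at least $1-3e^{-y}$,
\[
\Reg(\bm x)\le2\kappa n/\lambda+16\lambda y+C\sqrt{ny}.
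\]
Integrating the tail gives $\|\Reg(\bm x)^+\|_q\le C\sqrt{\kappa qn}$, and Lemma~\ref{lem:dual} applies. For an explicit list of scenarios, the conditional means are obtained by discarding the scenarios that contradict the feedback.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
A sign vector $\bm s\in\{\pm1\}^n$ defines the scenario $a_{v1}=\frac12-\frac{s_v}4$, $a_{v2}=\frac12+\frac{s_v}4$. Let $\hat s_t$ be the conditional mean of $s_{\sigma_t}$ given the algorithm's information in round $t$. An accepted request has conditional mean consumption at least $\frac12-\frac{|\hat s_t|}4$. The load never exceeds $n/4$, so
\begin{equation}\label{eq:low}
\E R\le\frac n2+\frac12\sum_t\E|\hat s_t|.
\end{equation}
For uniform $\bm s$ this gives $\E R\le n/2$, whereas $\max_{\bm x}V(\bm x)=n$. This proves the remark after the theorem.

\emph{First bound.} Let $\chi$ be a uniform sign. Given $\chi$, let the $s_v$ be independent with mean $\chi\delta$, where $\delta=1/(6\sqrt n)$. The forecasts are independent of $W$ and carry no information. The quantity $\E|\hat s_t|/\delta$ equals the total variation distance between the laws of $t-1$ signs under $\chi=1$ and $\chi=-1$. Each of these laws has relative entropy at most $n\delta^2$ from the uniform law. By Pinsker's inequality the distance is at most $\delta\sqrt{2n}\le1/4$. Thus \eqref{eq:low} gives $\E R\le n/2+n\delta/8$.

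Let $\bm x^{+}$ always use scheme $1$, and let $\bm x^{-}$ always use scheme $2$. The load of $\bm x^\chi$ is always at least $n/4$ and has mean $n/2-n\delta/4$. By Jensen's inequality,
\[
\E V(\bm x^\chi)\ge\frac{n/2}{1-\delta/2}\ge\frac n2+\frac{n\delta}4 .
\]
So $\E\Delta(\bm x^+)+\E\Delta(\bm x^-)\ge n\delta/8=\sqrt n/48$, and one of the two terms is at least $\sqrt n/96$.

\emph{Second bound.} Draw a list of $2N$ independent uniform sign vectors, and let the law of $W$ be uniform on the list. With probability at least $1/2$, the index of the true scenario differs from the indices of all forecasts. Conditionally on this event, the true signs are uniform and independent of the forecasts. Then \eqref{eq:low} bounds the conditional mean of $R$ by $n/2$. Since always $R\le n$, we get $\E(n-R)\ge n/4$.

Fix a list and an index $h$ for which the conditional mean of $n-R$, given that the true index is $h$, is at least $n/4$. Let $\bm x$ choose the cheaper scheme of scenario $h$ for every request. In that scenario $V(\bm x)=n$. By Jensen's inequality, $\E\Delta(\bm x)^q\ge(n/4)^q/(2N)$.\qed

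\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We use the gap hardness of maximum cut \cite{hastad}. There are constants $0<\rho'<\rho<1$ such that it is NP-hard to distinguish loopless multigraphs with a cut containing at least a fraction $\rho$ of the edges from those in which every cut contains less than a fraction $\rho'$. Put $\eta=\frac12+\frac\rho4$ and $\eta'=\frac12+\frac{\rho'}4$.

Given a graph on $n_0$ vertices, create $L=(4n_0)^{\lceil1/\epsilon\rceil}$ requests for each vertex. Then $n=Ln_0$ and $L/4\ge n^{1-\epsilon}$. With probability $1/2$, every scheme consumes $1/2$. Otherwise draw a uniform edge with a uniform orientation $(y,z)$. Scheme $2$ for the requests of $y$ and scheme $1$ for the requests of $z$ then consume $1$, and all other schemes consume $1/2$. The capacity is $n/2$.

Suppose a cut contains a fraction $\rho$ of the edges or more. Use scheme $1$ on one side and scheme $2$ on the other. This allocation earns $n$ and fits with probability at least $\eta$, so $\OPT_\eta=n$.

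Conversely, consider an allocation with fewer than $L/4$ rejections. If it fits in scenario $(y,z)$, the number of its choices that consume $1$ is at most the number of its rejections. So more than half of the requests of $y$ use scheme $1$, and more than half of those of $z$ use scheme $2$. Define a cut by placing on one side the vertices at which more than half of the requests use scheme $1$. The allocation fits with probability at most $\frac12$ plus a quarter of the fraction of edges in this cut. If every cut contains less than a fraction $\rho'$, this probability is below $\eta'$. In that case $\OPT_{\eta'}\le n-L/4\le n-n^{1-\epsilon}$.\qed

\end{document}
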